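# Nearly Optimal Paths in Time Polylogarithmic in the Horizon for Decision Processes with a Fixed Number of Hidden States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchies of learning automata have been proposed for finding the best sequence of $N$ actions in a Markovian decision process whose state is not observed. With $r$ actions such a hierarchy has $r^N$ paths, and dynamic programming on a known model takes time polynomial in $N$. We show that for a fixed number $M$ of states, time polynomial in $\log N$ suffices. The transition and response probabilities must be the same at every stage, but no mixing or observability is assumed. For a known process, an algorithm finds an $\epsilon$-optimal path in time $r[\log(N/\epsilon)]^{O(M^2)}\epsilon^{-O(M)}$ and returns it as a hierarchy of macro-actions. Both exponents have the best possible order for this form of output: for large $M$, sufficiently large $N$ and $N^{-1/M}\le\epsilon\le1/20$, some two-action process requires $(\log N)^{\Omega(M^2)}\epsilon^{-\Omega(M)}$ macro-actions. For an unknown process with fixed $M$, $r$ and $\epsilon$, we obtain a learning algorithm whose number of trials, and whose computation apart from executing them, are polylogarithmic in $N$.

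## 1. INTRODUCTION

A decision maker must sometimes commit to a long sequence of actions without seeing the state of the system on which they act. An early action may matter only through its effect on much later rewards. The sequence therefore cannot be chosen one stage at a time.

Thathachar and Sastry [1] posed this problem for a Markovian decision process with $M$ hidden states, $r$ actions and $N$ stages. They arranged learning automata [2] in a tree with one path for each action sequence, and passed estimates up the tree to learn the globally optimal path. Their system has an automaton for every proper prefix of a path, so its size is exponential in $N$. Yet the process has only about $rM^2$ parameters, and $N$ can be written with $\log N$ digits. It is natural to ask how large a hierarchy the problem really needs, and how much work is needed to build it.

In this paper we answer both questions, up to constant factors in the exponents, for hierarchies whose nodes are reusable sequences of actions. We assume that the process is the same at every stage. An $\epsilon$-optimal path then has a hierarchy with

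$$
[\log (N/\epsilon)]^{O(M^2)}\,\epsilon^{-O(M)}
$$

nodes, and for a known process it can be built in $r$ times that many operations (Theorems 1 and 2). For fixed $M$ this is a fully polynomial approximation scheme with the horizon written in binary. It gives a learning algorithm whose computation is polylogarithmic in $N$ when $M$, $r$ and $\epsilon$ are fixed (Theorem 3). For large $M$ and $N$, neither exponent in the size can be reduced by more than a constant factor (Theorem 4).

When $M$ is part of the input, the finite-horizon problem is NP-hard [3]. With an unbounded horizon even approximation is undecidable [4]. For fixed $M$ the standard method is dynamic programming on a grid of state distributions [5], which takes time $r(NM/\epsilon)^{O(M)}$. We know of no earlier method for arbitrary hidden-state processes whose time is sublinear in $N$. Logarithmic dependence on the horizon was studied by Tseng [6] for observed states. Other positive results for hidden states assume ergodicity [7], observability [8] or decodability [9]. The number of trials needed to learn a process with observed states is known to be polylogarithmic in $N$ [10], and even independent of $N$ [11].

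Several ideas used here come from earlier work. Macro-actions have been composed to speed up planning [12], and nested repetitions of words are used in the value-one problem for probabilistic automata [13]. Trimming a table to one entry per cell is a classical approximation technique [14]. The polylogarithmic sensitivity of chains with few states is the subject of the coin theorems for branching programs [15–18]. We need a version with arbitrary transition probabilities and relative error, and we prove it directly, using a device similar to Chazelle's $s$-energy [19]. Our contributions are a trimming rule whose errors add over the levels of the hierarchy instead of doubling, and the matching lower bound.

Section 2 describes the decision process and Section 3 the hierarchies. Section 4 presents the planning algorithm and Section 5 the learning algorithm. Section 6 proves the lower bound, and Section 7 concludes the paper.

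## 2. THE DECISION PROCESS

The environment has states $1,\dots,M$ and starts in state 1. The actions are $\alpha_1,\dots,\alpha_r$. If $\alpha_i$ is taken in state $x$, then with probability $\theta(x,i;y,\beta)$ the environment moves to $y$ and gives the response $\beta\in\{0,1\}$. The state is never observed. We take $M,N\ge2$ and make one assumption throughout.

**A1.** The probabilities $\theta$ do not depend on the stage.

A *word* is a finite sequence of actions, and a *path* is a word of length $N$. Let $\beta_1,\dots,\beta_N$ be the responses to a path $w$. We consider the two criteria

$$
J^{\times}(w)=\operatorname{Prob}[\beta_1=\dots=\beta_N=1],\qquad
J^{+}(w)=\frac1N\sum_{n=1}^N \mathrm E\,\beta_n .
$$

Both objectives are proposed in [1]. There the first is evaluated as a product of the separate reward probabilities, which agrees with $J^\times$ when the responses are independent. We use the joint probability itself. A path is *$\epsilon$-optimal* if its value is within $\epsilon$ of the maximum over all paths.

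Both criteria reduce to a *terminal problem*. Its data are stochastic matrices $P_1,\dots,P_r$, an initial row distribution $\mu$, and a column $g$ with entries in $[0,1]$. For $w=\alpha_{i_1}\cdots\alpha_{i_N}$ put

$$
J(w)=\mu P_{i_1}\cdots P_{i_N}\,g,\qquad J^*=\max_w J(w).
$$

For $J^\times$, add an absorbing state that is entered at the first response 0, and let $g$ be the indicator of the other states. Then $J=J^\times$.

For $J^+$, add two absorbing states labelled 0 and 1. At each stage, with probability $\epsilon/(4N)$, move to the one labelled by the current response. Let $g$ be the indicator of the absorbing state labelled 1. Then

$$
(1-\epsilon/4)\,\frac{\epsilon}{4}J^+\le J\le\frac{\epsilon}{4}J^+ .
$$

In either case, for $0<\epsilon\le1/2$, a path is $\epsilon$-optimal for the original criterion if

$$
J(w)\ge(1-\epsilon/4)J^*-\epsilon^2/8. \tag{1}
$$

**NOTATION.** Inequalities and absolute values of vectors and matrices are taken entrywise. $\mathbf e_y$ is the $y$th unit vector. $C$ and $c$ denote positive absolute constants in the statements of the theorems. Inputs to algorithms are rational. Running times count bit operations and omit a factor polynomial in the bit length of the input probabilities and tolerances.

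## 3. HIERARCHIES OF MACRO-ACTIONS

An algorithm that takes fewer than $N$ steps cannot write out a path. It can instead describe the path in terms of parts that are used repeatedly.

**Definition 1.** A *hierarchy of macro-actions* is a finite list of nodes. Each node is either an action or an ordered pair of earlier nodes. A pair represents the concatenation of the words represented by its members. The hierarchy represents the word of its last node, and its *size* is the number of nodes.

Such an object is also called a straight-line program. For example, $(\alpha_1\alpha_2)^{2^j}$ has a hierarchy of size $j+3$. The hierarchies built below have depth at most $\lceil\log_2N\rceil$, so the action at any stage can be found with $O(\log N)$ table references.

Most paths have no small hierarchy. We shall use the following test, a variant of a counting argument for grammars [20]. Call $\alpha_1^{12}\alpha_2$ the *marker*. A *link* is a word that contains exactly two occurrences of the marker, one at each end.

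**Proposition 1.** *A word represented by a hierarchy of size $s$ contains at most $2s$ distinct links.*

*Proof.* Assign each link to the first node whose word contains it. That node is a pair, and the link straddles the junction of its two members. Occurrences of the marker cannot overlap, so at most two links straddle any junction. ∎

## 4. THE PLANNING ALGORITHM

Consider a terminal problem with $M$ states and tolerances $\epsilon,\tau\in(0,1/2]$. Let $\xi$ be the largest integer power of 2 not exceeding $\tau/(8NM^2)$, and put

$$
L=\lceil\ln(2N/\xi)\rceil,\qquad \Lambda=2(3L)^M .
$$

Let $\delta$ be the largest integer power of 2 not exceeding $\epsilon/(20M^3L\Lambda)$.

Split the $N$ stages into two blocks, and continue splitting each block of length $n\ge2$ into blocks of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. This gives the *splitting tree*, which has $2N-1$ nodes. The set $\mathcal N$ of lengths that occur in it has at most $2\lceil\log_2N\rceil+1\le2L$ elements.

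**Definition 2.** The *rounding* $[b]$ of a distribution $b$ is obtained as follows. Raise every entry except one largest entry to the least positive multiple of $\xi$ that is not smaller than it. Then reduce the excepted entry so that the sum is 1. A stochastic matrix is rounded row by row.

All entries of $[b]$ are positive multiples of $\xi$. The total variation distance between $b$ and $[b]$ is at most $M\xi$.

The *grid* consists of the numbers in $[\xi,1]$ of the form $2^{-i}(1+j\delta)$, with integers $i\ge0$ and $0\le j<1/\delta$. It has at most $2L/\delta$ elements. For every $b\in[\xi,1]^M$ there is a vector $\bar b$ of grid numbers with

$$
\bar b\le b\le(1+\delta)\bar b. \tag{2}
$$

Fix a grid vector $\bar b$ and a rounded matrix $P$. In what follows, ties are broken by a fixed rule. Let $\sigma(x)$ be the column of a largest entry in row $x$ of $P$. Form a multigraph on the states with one edge $e=(x,y)$ for each $x$ and each $y\ne\sigma(x)$. This edge joins $\sigma(x)$ to $y$. Give it the weight $F_e=\bar b(x)P(x,y)$ and the vector $u_e=\mathbf e_y-\mathbf e_{\sigma(x)}$.

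The multigraph is connected. Let $T$ be a spanning tree of maximum weight, recorded as a set of pairs $(x,y)$. The vectors $u_e$, $e\in T$, are a basis for the vectors whose entries sum to zero. Hence, for any row vector $b$, we can define numbers $v_e(b,P)$, linear in $b$, by

$$
bP-\sum_x b(x)\mathbf e_{\sigma(x)}
=\sum_{x}\sum_{y\ne\sigma(x)} b(x)P(x,y)\,u_{(x,y)}
=\sum_{e\in T}v_e(b,P)\,u_e. \tag{3}
$$

For $e\in T$, let $\omega_e$ be the power of 2 with $\omega_e\le F_e<2\omega_e$.

**Definition 3.** The *signature* of $P$ at $\bar b$ consists of $\bar b$, $\sigma$, $T$, and the numbers

$$
\omega_e\quad\text{and}\quad \left\lfloor \frac{v_e(\bar b,P)}{\delta\,\omega_e}\right\rfloor,\qquad e\in T .
$$

The algorithm builds a library $\mathcal L_n$ for each $n\in\mathcal N$. Each member of a library is a node representing a word of length $n$, together with a rounded matrix.

**ALGORITHM I.** Perform steps 1 and 2 for each $n\in\mathcal N$ in increasing order, and then perform step 3.

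1. Form the candidates of length $n$. For $n=1$ they are the actions, with matrices $[P_i]$. For $n\ge2$ they are the pairs in $\mathcal L_{\lfloor n/2\rfloor}\times\mathcal L_{\lceil n/2\rceil}$. A pair whose members have matrices $P,P'$ receives the matrix $[PP']$.
2. Compute the signature of every candidate at every grid vector. For each signature that occurs, put one candidate having that signature into $\mathcal L_n$.
3. Choose the member of $\mathcal L_N$ whose matrix $P$ maximizes $[\mu]Pg$. Return its hierarchy, representing a path $\hat w$, and the maximum value $\hat J$.

**Remark 1.** A discarded word may occur about $N/n$ times in the optimal path. Adding the errors of its replacements would require $\delta$ to be of order $1/N$. Proposition 3 below shows that all replacements of one length can be made together at a cost proportional to $\Lambda\delta$, however many there are.

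**Remark 2.** A signature holds only $O(M)$ numerical values, although a matrix has $M^2$ entries. Two matrices with the same signature need not be close. They need only move distributions near $\bar b$ in nearly the same way. This is what gives the exponent $M^2$ instead of $M^3$.

**Theorem 1.** *For every terminal problem with $M$ states, Algorithm I returns $\hat w$ and $\hat J$ such that*

$$
J(\hat w)\ge(1-\epsilon)J^*-\tau,\qquad |\hat J-J(\hat w)|\le\tau .
$$

*The hierarchy has size at most $[\ln(NM/\tau)]^{CM^2}\epsilon^{-CM}$. The running time is at most $r$ times this bound.*

The proof uses three propositions. The first two are the forms of the coin theorem [15–18] that we need.

**Proposition 2.** *Let $Y_0,\dots,Y_m$ be a martingale in $[0,1]$ with mean $\bar Y>0$, such that each $Y_t$ takes at most $M$ values. If $L\ge\max\{1,\ln(m/\bar Y)\}$, then*

$$
\sum_{t=1}^m \mathrm E|Y_t-Y_{t-1}|\le2(3L)^M\,\bar Y .
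$$

*Proof.* Put $s=1/L$ and $A=3/s$. For $p,q\in[0,\infty]$, not both infinite, let $h(p,q)=(1/p+1/q)^{-1}$, with $h=0$ if $p$ or $q$ is zero. For a nondecreasing vector $a\in[0,1]^k$ of *centres*, set $a_0=-\infty$, $a_{k+1}=\infty$ and

$$
H_a(y)=\sum_{i=0}^k h\big((y-a_i)^+,(a_{i+1}-y)^+\big).
$$

At most one term is nonzero, and $H_a(y)$ is at most the distance from $y$ to the nearest centre. For a distribution $\nu$ on $[0,1]$ define

$$
G(a)=\int H_a^{1+s}\,d\nu,\qquad \Psi_k(\nu)=\min_{a}G(a),\qquad
\Phi(\nu)=\sum_{k=1}^M A^{M-k}\Psi_k(\nu),
$$

where the minimum is over vectors of $k$ centres.

We first show that minimizers can be chosen to interlace. The derivatives $h_p$, $h_q$ and $h_{pq}$ are nonnegative, so $h^{1+s}$ has a nonnegative mixed derivative. In each term of $H_a$, the first argument decreases with $a_i$ and the second increases with $a_{i+1}$. Therefore

$$
G(a\wedge a')+G(a\vee a')\le G(a)+G(a'), \tag{4}
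$$

where $\wedge$ and $\vee$ are the entrywise minimum and maximum. By continuity, (4) also holds if $a'$ has a first centre at $-\infty$ or a last centre at $+\infty$. Such a centre has no effect on $G$.

Let $a$ be a minimizer with $k+1$ centres and $b$ a minimizer with $k$ centres. Taking $a'=(b,\infty)$ in (4) shows that $b'=(a_i\vee b_i)_{i\le k}$ is also a minimizer. Taking $a'=(-\infty,b')$ then shows that $(b'_i\wedge a_{i+1})_{i\le k}$ is a minimizer. Its $i$th centre lies in $[a_i,a_{i+1}]$.

Let $\nu_t$ be the law of $Y_t$, and fix $t\ge1$. Choose a vector $a^M$ of $M$ centres that includes all values of $Y_t$. It is a minimizer for $\nu_t$, since $G(a^M)=0$. Choose interlacing minimizers $a^{M-1},\dots,a^1$ in turn, and put

$$
H_k=H_{a^k},\qquad \phi=\sum_{k=1}^M A^{M-k}H_k^{1+s}.
$$

The derivative of $\phi$ is absolutely continuous on $[0,1]$. Between adjacent centres of $a^k$ at distance $d$, we have $H_k''=-2/d$ and $(H_k')^2=1-4H_k/d$. Hence

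$$
(H_k^{1+s})''=(1+s)\big[sH_k^{s-1}-(4s+2)H_k^s/d\big].
$$

Here $H_k\le d/4$ and $(4s+2)4^{-s}\le3$. Interlacing gives $H_{k-1}\le d$ on the same interval. So the subtracted term is at most $3d^{s-1}\le AsH_{k-1}^{s-1}$. That term is absent outside the extreme centres, and in particular for $k=1$. The sum over $k$ telescopes, giving $\phi''\ge(1+s)sH_M^{s-1}$ almost everywhere.

Since $H_M(y)\le|y-Y_t|$, Taylor's formula with integral remainder now gives

$$
\phi(Y_t)-\phi(Y_{t-1})-\phi'(Y_{t-1})(Y_t-Y_{t-1})\ge s|Y_t-Y_{t-1}|^{1+s}.
$$

The linear term has mean zero. Also $\mathrm E\phi(Y_t)=\Phi(\nu_t)$ and $\mathrm E\phi(Y_{t-1})\ge\Phi(\nu_{t-1})$. Thus

$$
\Phi(\nu_t)-\Phi(\nu_{t-1})\ge s\,\mathrm E|Y_t-Y_{t-1}|^{1+s}.
$$

Putting all centres at 0 shows that $\Psi_k(\nu_m)\le\bar Y$. As $\Phi\ge0$ and $s(A-1)\ge2$, summation over $t$ gives

$$
\sum_t\mathrm E|Y_t-Y_{t-1}|^{1+s}\le A^M\bar Y/2 .
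$$

Finally, use $|y|\le\lambda+\lambda^{-s}|y|^{1+s}$ with $\lambda=\bar Y/m$, for which $\lambda^{-s}\le e$. The required sum is at most $(1+eA^M/2)\bar Y\le2A^M\bar Y$. ∎

**Proposition 3.** *Let $Q_1,\dots,Q_m$, $1\le m\le N$, be stochastic $M\times M$ matrices with entries at least $\xi$. Let $\Delta_t$ have zero row sums and satisfy $|\Delta_t|\le\delta'Q_t$, where $\delta'\le1/2$. For every distribution $\mu$ and column $g\ge0$, the numbers*

$$
\mu(Q_1+\Delta_1)\cdots(Q_m+\Delta_m)g\quad\text{and}\quad \mu Q_1\cdots Q_mg
$$

*are within a factor $\exp(2\Lambda\delta')$ of each other.*

*Proof.* It suffices to take $g=\mathbf e_y$. For $z\in[0,1]$ put $Q_t^z=Q_t+z\Delta_t$ and $f(z)=\mu Q_1^z\cdots Q_m^z\mathbf e_y$. Then $f(z)\ge\xi/2$ and $|\Delta_t|\le2\delta'Q_t^z$.

Let $X_t$ be the chain with initial law $\mu$ and matrices $Q_t^z$. Put $h_t=Q_{t+1}^z\cdots Q_m^z\mathbf e_y$. Then $Y_t=h_t(X_t)$ is a martingale with mean $f(z)$ and at most $M$ values at each time. Since the rows of $\Delta_t$ sum to zero,

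$$
f'(z)=\sum_t\mathrm E\sum_{x}\Delta_t(X_{t-1},x)\big[h_t(x)-h_{t-1}(X_{t-1})\big].
$$

By Proposition 2, $|f'(z)|\le2\delta'\sum_t\mathrm E|Y_t-Y_{t-1}|\le2\delta'\Lambda f(z)$. Integrate $f'/f$ over $[0,1]$. ∎

**Proposition 4.** *There are at most $S=(30M^5L^2/\delta^2)^M$ signatures. Suppose that $P$ and $Q$ have the same signature at $\bar b$, and that $b$ satisfies (2). Then there is a matrix $\Delta$ with zero row sums such that*

$$
bP=b(Q+\Delta),\qquad |\Delta|\le5M^3\delta\,Q .
$$

*Proof.* For any edge $f$, the vector $u_f$ is a signed sum of the $u_e$ along the path in $T$ that joins the ends of $f$. Since $T$ has maximum weight, $F_f\le F_e$ for each edge $e$ on that path. There are fewer than $M^2$ edges, so (3) gives

$$
|v_e(b',P)|\le2M^2\omega_e\qquad\text{whenever } |b'|\le\bar b. \tag{5}
$$

Each integer in a signature therefore has at most $5M^2/\delta$ possible values. Each $\omega_e$ lies in $[\xi^2,1]$ and has at most $3L$ possible values. There are at most $(2L/\delta)^M$ choices of $\bar b$, $M^M$ of $\sigma$, and $M^{2M}$ of $T$. This proves the count.

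The matrices $P$ and $Q$ share $\sigma$ and $T$. So (3) gives

$$
bP-bQ=\sum_{e\in T}\gamma_eu_e,\qquad \gamma_e=v_e(b,P)-v_e(b,Q).
$$

Equality of signatures gives $|v_e(\bar b,P)-v_e(\bar b,Q)|\le\delta\omega_e$. Apply (5) to both matrices with $b'=(b-\bar b)/\delta$. For $e=(x,y)\in T$ we obtain

$$
|\gamma_e|\le(4M^2+1)\delta\omega_e\le5M^2\delta\,b(x)Q(x,y).
$$

Set $\Delta(x,y)=\gamma_{(x,y)}/b(x)$ for $(x,y)\in T$. Choose $\Delta(x,\sigma(x))$ to make row $x$ sum to zero, and let the other entries vanish. Then $b\Delta=\sum_{e\in T}\gamma_eu_e$. The entries indexed by $T$ satisfy the stated bound. So do the entries $(x,\sigma(x))$, because $|\Delta(x,\sigma(x))|\le5M^2\delta$ and $Q(x,\sigma(x))\ge1/M$. ∎

**Proof of Theorem 1.** We transform an optimal path into a member of $\mathcal L_N$ and bound the loss. At each step the $N$ stages are partitioned into blocks of the splitting tree, and each block has a matrix. If these matrices are $R_1,\dots,R_m$, call $[\mu]R_1\cdots R_mg$ the *current value*. Initially the blocks are single stages, carrying the rounded matrices of the optimal path.

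Take the lengths $n\in\mathcal N$ in increasing order. If $n\ge2$, the two children of each node of length $n$ are current blocks and already carry library members. Merge them and round the product of their matrices. Now, also when $n=1$, every block of length $n$ carries a candidate from step 1.

Let $R_1,\dots,R_m$ be the matrices at this point, and put $b_t=[\mu]R_1\cdots R_t$. All entries of $b_t$ are at least $\xi$. If block $t$ has length $n$, choose a grid vector satisfying (2) for $b_{t-1}$. By step 2, some member of $\mathcal L_n$ has a matrix $Q_t$ with the same signature as $R_t$ at this vector. Proposition 4 gives $\Delta_t$ with

$$
b_t=b_{t-1}(Q_t+\Delta_t),\qquad|\Delta_t|\le5M^3\delta\,Q_t .
$$

For the other blocks put $Q_t=R_t$ and $\Delta_t=0$. The current value is then exactly $[\mu]\prod_t(Q_t+\Delta_t)\,g$.

Replace all blocks of length $n$ by the chosen library members at once. By Proposition 3, the new value is at least $\exp(-10M^3\Lambda\delta)$ times the old one. The distributions $b_t$ are computed afresh before the next length is treated.

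There are at most $2L$ lengths, so the product of these factors is at least $e^{-\epsilon}$. There are $2N$ roundings, including that of $\mu$, and each changes the value by at most $M\xi$. At the end a single member of $\mathcal L_N$ remains. Hence

$$
\hat J\ge e^{-\epsilon}J^*-2NM\xi .
$$

By induction on $n$, each row of the matrix stored for a word of length $n$ is within $(2n-1)M\xi$, in total variation, of the corresponding row of its true matrix. Therefore $|\hat J-J(\hat w)|\le2NM\xi$. Since $4NM\xi\le\tau$, both inequalities of the theorem follow.

Each library has at most $S$ members, so the hierarchy has at most $2LS$ nodes. For each length there are at most $\max\{r,S^2\}$ candidates and at most $S$ grid vectors. A product or a signature is computed in time polynomial in $M$, $L$ and $\log(1/\delta)$. Since $S=L^{O(M^2)}\epsilon^{-O(M)}$ and $L=O(\ln(NM/\tau))$, the bounds on size and time follow. ∎

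We now return to the two criteria of Section 2. The optimum of $J^\times$ is often exponentially small in $N$, and an additive guarantee then says nothing. Part (b) below covers this case by approximating the exponent.

**Theorem 2.** *Consider a known process satisfying A1, and let $0<\epsilon\le1/2$.*

*(a) For either criterion, a hierarchy of size at most $[\ln(NM/\epsilon)]^{CM^2}\epsilon^{-CM}$ representing an $\epsilon$-optimal path can be found in time at most $r$ times this bound.*

*(b) In time at most $r[\ln(NM)/\epsilon]^{CM^2}$ one can find a hierarchy representing a path $\hat w$ with*

$$
J^\times(\hat w)\ge e^{-\epsilon}\Big(\max_wJ^\times(w)\Big)^{1+\epsilon}.
$$

*Proof.* Part (a) follows from Theorem 1 and (1).

For (b), define the *cost* of a word from $x$ to $y$ as minus the logarithm of the probability that, starting in $x$, it receives only responses 1 and ends in $y$. Allow also $y=*$, meaning any final state. Let $\chi_n(x,y)$ be the least cost of a word of length $n$. Splitting according to the middle state gives

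$$
\min_z\big[\chi_{\lfloor n/2\rfloor}(x,z)+\chi_{\lceil n/2\rceil}(z,y)\big]\le\chi_n(x,y)+\ln M. \tag{6}
$$

Put $\vartheta=\epsilon/(2\lceil\log_2N\rceil)$ and $\bar\chi=(1+\ln M)/\vartheta$. Choose a rational $\tau$ between $\epsilon e^{-\bar\chi}/64$ and $\epsilon e^{-\bar\chi}/32$.

For each $n\in\mathcal N$ and each $x,y$, we compute a word and an upper bound $\hat\chi_n(x,y)$ on its cost. For $n=1$, take the best action and round its cost up by at most $\epsilon$. For $n\ge2$, take whichever of the following has the smallest bound.

* The output of Algorithm I for this $n,x,y$, with tolerances $\epsilon/8$ and $\tau$. Its bound is $-\ln(\hat J-\tau)$, rounded up by at most $\epsilon/2$, or infinity if $\hat J\le\tau$.
* For each middle state $z$, the concatenation of the two words already found. Its bound is the sum of their bounds.

We claim that $\hat\chi_n\le(1+\vartheta)^i\chi_n+\epsilon$, where $i=\lceil\log_2n\rceil$. This holds for $n=1$. If $n\ge2$ and $\chi_n\le\bar\chi$, Theorem 1 gives $\hat J-\tau\ge(1-\epsilon/4)e^{-\chi_n}$, so the first choice suffices. If $\chi_n>\bar\chi$, induction and (6) give

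$$
\hat\chi_n\le(1+\vartheta)^{i-1}(\chi_n+\ln M)+2\epsilon\le(1+\vartheta)^i\chi_n+\epsilon .
$$

Since $(1+\vartheta)^{\lceil\log_2N\rceil}\le1+\epsilon$, the case $(n,x,y)=(N,1,*)$ proves the inequality in (b). There are $O(M^2\log N)$ calls to Algorithm I, each with $L=O(\epsilon^{-1}\ln M\ln N)$. This gives the time bound. ∎

## 5. THE LEARNING ALGORITHM

Now suppose that $M$, $r$ and $N$ are known but $\theta$ is not. In a *trial*, the learner executes a path from the initial state and observes the responses. The product and the average of the responses are unbiased estimates of $J^\times$ and $J^+$, respectively.

We cover the possible environments by a finite set and compare the plans made for its members. A covering approach was used for observed states in [10]. The role of Algorithm I is to make the plans cheap to find and to store.

Use the terminal form of Section 2 for accuracy $\epsilon_0=\epsilon/2$. It has $M'\le M+2$ states, and its $\mu$ and $g$ are known. Give Algorithm I the tolerances $\epsilon_1=\epsilon_0/12$ and $\tau=\epsilon_0^2/24$, and define $\xi,L,\Lambda,\delta$ and the grid accordingly. Let $\mathcal P$ be the set of stochastic $M'\times M'$ matrices with entries at least $\xi$, in which each row has at most one entry off the grid. Let $\eta\in(0,1/2]$ be the permitted probability of failure.

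**ALGORITHM II.**

1. For each $r$-tuple of matrices in $\mathcal P$, run Algorithm I.
2. Execute each resulting path in $\lceil8\epsilon^{-2}\ln(2|\mathcal P|^r/\eta)\rceil$ trials, and estimate its value by the sample mean.
3. Return the hierarchy with the largest estimate.

**Theorem 3.** *Let $0<\epsilon\le1/2$. For either criterion and every process satisfying A1, Algorithm II returns an $\epsilon$-optimal path with probability at least $1-\eta$. The number of trials, and the total computation apart from executing and scoring the trials, are at most*

$$
[\ln(NM/\epsilon)]^{CrM^3}\,\epsilon^{-CrM^2}\,\ln^2(2/\eta).
$$

*Proof.* Let $P_i$ be the true matrices of the terminal problem. Replacing them by $[P_i]$ changes the value of any path by at most $NM'\xi\le\tau$.

In each row of $[P_i]$, lower all entries except one largest entry to the grid, and add the excess to the excepted entry. This gives $P_i'\in\mathcal P$ with $|[P_i]-P_i'|\le M'\delta P_i'$. By Proposition 3, this second replacement changes the value of any path by at most a factor $e^{\epsilon_1}$.

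By Theorem 1, the path planned for $(P_1',\dots,P_r')$ therefore has true terminal value at least $(1-3\epsilon_1)J^*-3\tau$. By (1), it is $\epsilon/2$-optimal.

Hoeffding's inequality and a union bound show that, with probability at least $1-\eta$, all estimates in step 2 are within $\epsilon/4$ of the true values. The returned path is then $\epsilon$-optimal. Finally, $|\mathcal P|\le[M'(2L/\delta)^{M'-1}]^{M'}$. Together with Theorem 1, this gives the stated bounds. ∎

## 6. THE SIZE OF HIERARCHY REQUIRED

In this section we show that both exponents in Theorem 2(a) have the right order.

**Theorem 4.** *There are absolute constants $M_0$ and $c>0$ with the following property. Let $M\ge M_0$, let $N$ be sufficiently large in terms of $M$, and let $N^{-1/M}\le\epsilon\le1/20$. For either criterion there is a process satisfying A1, with $M$ states and two actions, in which every hierarchy representing an $\epsilon$-optimal path has size at least*

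$$
(\ln N)^{cM^2}\,\epsilon^{-cM}.
$$

The process has two parts. The first is a test on which only a highly varied word can score almost perfectly. The second magnifies a small difference in score. We describe both over an alphabet of twelve letters and encode the letters by two actions at the end. We repeatedly use

$$
1-(1-\rho)^t\ge\rho t/2\qquad(0\le\rho\le1,\ t\ge0,\ \rho t\le1). \tag{7}
$$

Fix integers $k\ge1$ and $K\ge12\sqrt k$, and put $\rho_j=K^{-j-2}$ for $1\le j\le k$. A *field* is a string of the letters 0, 1 and !, followed by a comma. A *record* consists of $k$ fields. A *test* is a string

$$
u=\langle\,R_0\,\#\,R_1\,\#\cdots R_{m-1}\,\#\,\rangle
$$

in which each $R_n$ is a record.

A test is run as follows. Choose $j$ uniformly from $1,\dots,k$, and set four bits to $B=B'=1$ and $X=X'=0$. Only field $j$ of each record is read. In that field, the letter ! sets $B=B'=1$. A digit overwrites each of $X$ and $X'$ independently with probability $1/2$, as in Rabin's automaton [21].

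At each #, the test is decided with probability $\rho_k$. In that case put $\bar X=\frac14+(\frac34-K^{-2})X$, define $\bar X'$ likewise, and declare the result true with probability

$$
\tfrac12-\tfrac12(\bar X-B)(\bar X'-B').
$$

The rest of the test is then ignored. If the test is not decided, each of $B$ and $B'$ is independently set to 0 with probability $\rho_j$, and $X,X'$ return to 0. A test that is never decided is false.

This needs only $O(k)$ states. A counter modulo $k$ starts at $j-1$ and decreases at each comma. It is zero during field $j$, and it equals $j-1$ again at each #.

Let $A_j(n)=n-n_0$, where $n_0\le n$ is the index of the last record with ! in field $j$, or $n_0=0$ if there is none. Given $j$ and a decision at record $n$, the four bits are independent. The bits $B,B'$ have mean

$$
q_j(n)=(1-\rho_j)^{A_j(n)} .
$$

The numbers $\bar X,\bar X'$ have a mean $x_j(n)\in[\frac14,1-K^{-2}]$ that depends only on the string $R_n$. Hence the test is true with probability

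$$
p(u)=\tfrac12\big(1-\mathrm E\,Z(\nu)\big),\qquad
Z(n)=\begin{cases}\dfrac1k\displaystyle\sum_{j=1}^k\big(x_j(n)-q_j(n)\big)^2,&n<m,\\[2mm] 1,&n\ge m,\end{cases}
$$

where $\operatorname{Prob}[\nu=n]=\rho_k(1-\rho_k)^n$ for $n\ge0$. Each record is thus a forecast of $k$ hidden clocks that run at different speeds. It is judged by a variant of the quadratic score [22].

**Proposition 5.** *(a) Some test $u^*$ of length $O(kK^{k+2}\ln^2K)$ has $p(u^*)\ge\frac12(1-11K^{-6})$.*

*(b) Put $p_0=\frac12(1-16K^{-6})$. Every test with $p(u)\ge p_0$ contains at least $\frac18\big(K/(400\sqrt k)\big)^k$ distinct records.*

*Proof.* (a) Take $m=\lceil6\ln K/\rho_k\rceil$, so that $\operatorname{Prob}[\nu\ge m]\le K^{-6}$. Put ! in field $j$ whenever $1/\rho_j$ divides $n$. Then $q_j(n)\ge1/e$.

After the digits $d_1\cdots d_t$, the mean of $X$ is the binary fraction $0.d_t\cdots d_1$. So $O(\ln K)$ digits suffice to bring $x_j(n)$ within $K^{-3}$ of $\min\{q_j(n),1-K^{-2}\}$.

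By (7), $q_j(n)>1-K^{-2}$ implies $A_j(n)<2K^j$. Again by (7), each residue of $\nu$ modulo $1/\rho_j$ has probability at most $2\rho_j$. The event $q_j(\nu)>1-K^{-2}$ therefore has probability at most $4K^{-2}$. It follows that

$$
\mathrm E\,Z(\nu)\le K^{-6}+2K^{-6}+2K^{-4}\cdot4K^{-2}=11K^{-6}.
$$

(b) Call $n$ *good* if $Z(n)\le32K^{-6}$. By Markov's inequality, $\nu$ is good with probability at least $1/2$. A good $n$ is less than $m$ and satisfies, for every $j$,

$$
|x_j(n)-q_j(n)|\le\lambda,\qquad\text{where }\lambda=6\sqrt k\,K^{-3}\le K^{-2}/2 .
$$

Hence $\frac18\le q_j(n)\le1-K^{-2}/2$. The upper bound implies $A_j(n)\ge K^j/2$.

Let $n<n'$ be good indices with $R_n=R_{n'}$, and suppose $n'-n<K^j/2$. Since $A_j(n')\ge K^j/2$, clock $j$ is not reset in records $n+1,\dots,n'$. By (7),

$$
2\lambda\ge q_j(n)-q_j(n')\ge\rho_j(n'-n)/16,
$$

and so $n'-n\le192\sqrt k\,K^{j-1}$.

Fix a record $R$. We have shown that the good indices carrying $R$ in any half-open interval of length $K^j/2$ are covered by at most $400\sqrt k$ half-open intervals of length $K^{j-1}/2$. An interval of length $1/2$ contains at most one integer. By induction, a half-open interval of length $K^k/2$ contains at most $(400\sqrt k)^k$ such indices. The probability that $\nu$ is good and $R_\nu=R$ is therefore at most

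$$
\frac{(400\sqrt k)^k\,\rho_k}{1-(1-\rho_k)^{K^k/2}}\le4\left(\frac{400\sqrt k}{K}\right)^k .
$$

These probabilities sum to at least $1/2$ over all $R$, which proves (b). ∎

The magnification uses alternating AND and OR gates, as in [23] and [15].

**Proposition 6.** *Let $n\ge8$, $x\in[\frac14,\frac12]$ and $2^{-n/2}\le\gamma\le1/n$. Put $\ell=\lceil x^{-n}\ln2\rceil$, and let $V(p)=1-(1-p^n)^\ell$. Then*

$$
V\big(x(1+\gamma)\big)\ge\tfrac12(1+n\gamma/4),\qquad V\big(x(1-\gamma)\big)\le\tfrac12(1-n\gamma/4).
$$

Here $V(p)$ is the probability that an OR of $\ell$ ANDs, each of $n$ inputs, is true when all inputs are independent and true with probability $p$.

*Proof.* For $p=x(1+\gamma)$ we have $1-V(p)\le2^{-1-n\gamma}\le\frac12(1-n\gamma/2)$. For $p=x(1-\gamma)$, (7) gives $p^n\le x^n(1-n\gamma/2)$. Hence

$$
-\ln(1-V(p))\le\frac{(\ln2+2^{-n})(1-n\gamma/2)}{1-2^{-n}}
\le(1-n\gamma/2)\ln2+2^{1-n}\le\ln2-\frac{n\gamma}4 .
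$$

So $1-V(p)\ge\frac12(1+n\gamma/4)$. ∎

**Proof of Theorem 4.** We first construct a machine. We then show that it can win with probability above $2/3$ only on a word with many distinct records. Finally we exhibit a short word on which it does so by a margin, and define the responses.

*The machine.* A *command* is a test or one of the letters $U,D,+,-$. A *program* is a sequence of commands followed by the letter $\dashv$. Commands act on an integer position $z$ with $|z|\le4k+2$, initially 0.

* $U$ and $D$ add and subtract 1, except that the position cannot leave its range.
* $+$ sends 0 to 1, and $-$ sends 0 to $-1$. Both fix all other positions.
* A test is ignored if $z\ne0$. If $z=0$ it is run, and acts as $+$ when true and as $-$ when false.

At the start the machine chooses one of three branches uniformly. At the first $\dashv$ it enters one of two absorbing states, Win and Lose.

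1. The first branch wins if the string read is a program. This can be checked with $O(k)$ states.
2. The second executes the commands and wins if $z>0$.
3. The third executes the commands, but treats every test as independently true with probability $p_0$. It wins if $z\le0$.

The behavior of the last two branches on other strings is arbitrary.

Encode the twelve letters by $\alpha_1^i\alpha_2$, $1\le i\le12$, with # encoded by the marker. Undecodable input before the first $\dashv$ leads to Lose. Decoding multiplies the number of states by a constant, so the machine has at most $C_0k$ states for an absolute constant $C_0\ge200$. Take $k=\lfloor M/C_0\rfloor\ge1$, and add unreachable states to obtain exactly $M$.

*Words that win often.* A word that does not begin with an encoded program wins with probability at most $2/3$. Consider a program with tests $u_1,\dots,u_t$. Let $f(p_1,\dots,p_t)$ be the probability of ending at $z>0$ when the tests are independently true with these probabilities. Every command preserves the order of positions, and $+$ never gives a lower position than $-$. So $f$ is nondecreasing in each argument. The probability of winning is

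$$
\tfrac23+\tfrac13\big[f(p(u_1),\dots,p(u_t))-f(p_0,\dots,p_0)\big]. \tag{8}
$$

If this exceeds $2/3$, some test has $p(u_i)>p_0$. Every record of that test except the first lies between consecutive markers. Propositions 1 and 5(b) then show that any hierarchy for the word has a size $s$ with

$$
2s+1\ge\tfrac18\big(K/(400\sqrt k)\big)^k. \tag{9}
$$

*Programs for formulas.* A command $+$ or $-$ can be made to act at any position $z$ with $|z|\le2k$. Shift by $-z$, apply the command, and shift back. Positions in $[-2k-1,2k+1]$ never reach the ends of the range during these shifts.

Consider an AND–OR formula whose leaves are tests, all at depth $h\le2k$. We claim that some sequence of commands sends 0 to $h+1$ if the formula is true and to $-h-1$ if it is false, while fixing every $z$ with $h+1<|z|\le2k+1$.

For $h=0$ use the test itself. For an AND of formulas of depth $h$, run their command sequences in turn. After each, move $-h-1$ to $-h-2$, and move $h+1$ down to 0 one step at a time. At the end, move 0 up to $h+2$. An OR is treated symmetrically. This proves the claim, with $O(k^3)$ commands per leaf.

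*A short winning program.* Put

$$
n=\left\lfloor\frac{\ln N}{20k}\right\rfloor,\qquad
\gamma_i=5\epsilon\,(4/n)^{k-i}\quad(0\le i\le k),\qquad K=\lfloor\gamma_0^{-1/6}\rfloor .
$$

For large $N$, uniformly over the stated range of $\epsilon$, we have $n\ge8$, $K\ge12\sqrt k$ and $\gamma_0\ge N^{-2/M}\ge2^{-n/2}$. Also $\gamma_{k-1}\le1/n$.

With $x=\frac12(1-14K^{-6})$, Proposition 5(a) and the definition of $p_0$ give

$$
p(u^*)\ge x(1+\gamma_0),\qquad p_0\le x(1-\gamma_0).
$$

Apply Proposition 6 a total of $k$ times, first with this $x$ and then with $x=\frac12$. We obtain a formula of depth $2k$ with $u^*$ at every leaf. For its program, the bracket in (8) is at least $\gamma_k=5\epsilon$. The program therefore wins with probability at least $\frac23+\frac53\epsilon$.

The formula has at most $(n4^n)^k\le N^{1/8}$ leaves. Since $K\le N^{1/(3M)}$ and $k\le M/200$, the encoded program has length at most $N^{1/4}$ for large $N$. Extend it arbitrarily to a path.

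*The responses.* For $J^+$, give response 1 exactly in Win. For $J^\times$, give response 1 in Win, and elsewhere give response 0 independently with probability $1/\lceil\sqrt N\rceil$.

In either case, for large $N$, every path has value at most its winning probability plus $N^{-1/4}$. The path just constructed has value at least $\frac23+\frac53\epsilon-N^{-1/4}$. Since $\epsilon\ge N^{-1/M}$, every $\epsilon$-optimal path wins with probability greater than $2/3$. Its hierarchies therefore satisfy (9).

Finally, $K\ge\frac12(n/4)^{k/6}(5\epsilon)^{-1/6}$. For large $N$, (9) gives $s\ge(\ln N)^{k^2/7}\epsilon^{-k/6}$. As $k\ge M/(2C_0)$, the theorem follows. ∎

## 7. CONCLUSIONS

We have considered the choice of an action sequence in a decision process whose hidden dynamics are the same at every stage. In the range of Theorem 4, the number of macro-actions needed in the worst case to represent an $\epsilon$-optimal path is

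$$
(\log N)^{\Theta(M^2)}\,\epsilon^{-\Theta(M)} .
$$

For a known process with a fixed number of actions, such a hierarchy can be built in time of the same form. For an unknown process of fixed size, it can be learned to fixed accuracy with polylogarithmic computation, apart from the execution of the trials.

The terminal form accommodates other problems. For a discount factor $\gamma$, use the stopping probability $1-\gamma$ in the reduction of Section 2, with a horizon of order $\ln(1/\epsilon)/(1-\gamma)$. For fixed $M$, a path that is $\epsilon$-optimal for the normalized discounted reward is then found in time polynomial in $r$, $1/\epsilon$ and $\log(1/(1-\gamma))$.

Limited feedback can also be included. Suppose that a controller has $m$ memory states, and that at each stage it uses one rule to choose the action and another to update its memory from the response. Each pair of rules can be regarded as a single action of a process with $Mm$ states. Theorem 2 then finds a nearly optimal stage-dependent controller with this memory, with $Mm$ in place of $M$ and $r^mm^{2m}$ in place of $r$.

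The constants in our exponents are large, and we make no claim about practical speed. Theorem 4 bounds the time only of algorithms that output a hierarchy. We have not determined whether the optimal value alone can be approximated faster, or whether polylogarithmic time is possible for controllers with unrestricted memory.
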